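\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\conv}{conv}

\title{\bf\Large Stability in Many-to-One Matching with General Couples: Exact Conditions and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider matching between hospitals and doctors, some of whom form couples. Everyone is acceptable, there are as many seats as doctors, and couples put the employment of both members first. We ask which preferences of the couples guarantee a stable matching, whatever the capacities and the single doctors. Khare and Roy studied this question for couples who are responsive apart from a wish to work at the same hospital. We go beyond that restriction. When hospitals rank doctors in a \emph{common order}, we obtain:
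\begin{enumerate}
\item[(i)] a necessary and sufficient condition for couples with \emph{weak togetherness}, a class that contains theirs as well as regional and distance-based preferences,
\item[(ii)] a necessary and sufficient condition when one couple is unrestricted and the others have weak togetherness, and
\item[(iii)] a proof that for unrestricted couples the question is coNP-hard, and cannot be settled by checking a bounded number of couples at a time.
\end{enumerate}
When hospitals agree \emph{only on the order of the two members of each couple}, we give a necessary and sufficient condition for unrestricted preferences, which can be checked couple by couple. We prove each result for the stability notion of McDermid and Manlove and for that of Khare and Roy. For the latter, the existence claim in their main theorem needs an additional condition, which we identify.
\end{abstract}

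\section{Introduction}

Many entry-level labor markets are cleared by a central procedure, the best known being the assignment of new doctors to hospitals. The procedure is expected to deliver a stable matching, from which no doctors and hospitals wish to deviate together. Roth~\cite{roth} showed that such a matching need not exist when some doctors apply as couples. It is therefore useful to know which preferences of couples are harmless.

Klaus and Klijn~\cite{kk} (see also~\cite{kkn}) proved existence for weakly responsive couples, who gain whenever one member moves to a hospital that he or she likes better. Hatfield and Kojima~\cite{hk} weakened this requirement to bilateral substitutes. Both results on couples concern hospitals with one seat. Khare, Roy and Storcken~\cite{krs} treated responsive couples when hospitals have several seats. Actual couples, however, care about living close to each other and are often not responsive~\cite{kpr}.

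For general preferences, Nguyen and Vohra~\cite{nv} restored stability by changing capacities slightly. Cs\'aji, Manlove, McBride and Trimble~\cite{cmmt} gave efficient algorithms under a weak form of responsiveness, and Cs\'aji~\cite{csaji} studied a class with guaranteed existence in which partners apply to disjoint sets of hospitals. Deciding whether a given market has a stable matching is NP-complete, even if hospitals share a ranking of doctors~\cite{bis,cmmt}.

The work closest to ours is that of Khare and Roy~\cite{kr}. They fix the couples' preferences and ask whether a stable matching exists however the market is completed. Their couples may violate responsiveness only in order to work at the same hospital (RVT). Their main theorem states that, when hospitals have a common preference over doctors, existence is guaranteed exactly when each couple is responsive for its higher-ranked member (RF). Their Theorem~4 gives a stronger condition for such couples when hospitals agree only on the order of partners. They leave open the case of couples who wish to work in the same region.

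We study the same question without RVT. As in~\cite{kr}, everyone is acceptable, the number of seats equals the number of doctors, and couples put the employment of both members first. A guarantee must hold for all capacities and all sets of single doctors.

We first assume a common preference and replace RVT by \emph{weak togetherness}: a couple gains when its higher-ranked member joins her partner at a hospital that she prefers to her own. Nothing else is assumed about the joint preference. We characterize the collections in this class that guarantee existence (Theorem~\ref{t1}). The class includes couples who bear a cost of distance, so this answers the regional question on the couples' side.

Next, we allow unrestricted couples. With one such couple we again obtain an exact condition, which now involves pairs of couples (Theorem~\ref{t2}). With many such couples we give no characterization, and we prove that no simple one exists. The question is coNP-hard, and there are arbitrarily large collections that fail to guarantee existence although all their proper subcollections guarantee it (Theorem~\ref{t3}). Unlike the hardness results above, this concerns all completions of the couples' preferences and not one given market.

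Finally, we assume only that hospitals agree on the order of partners. Here we obtain a complete answer for unrestricted preferences (Theorem~\ref{t4}). In essence, changing the options of one member must never make the couple give up both of its hospitals. This covers, for example, otherwise responsive couples who wish to work apart.

We treat two notions of stability, that of~\cite{kr} and the weaker one of McDermid and Manlove~\cite{mm}. The reason is that the existence parts of Theorems~1 and~4 of~\cite{kr} hold for the second notion but not for the first. The difficulty was found in~\cite{krs} for responsive couples. Each of our characterizations passes from the second notion to the first by adding one condition, adapted from their extreme altruism.

The existence proofs for Theorems~\ref{t1} and~\ref{t2} build on the serial algorithm of~\cite{kr}. For Theorems~\ref{t3} and~\ref{t4} we describe matchings by cutoffs, as in~\cite{al}, find a fractional solution and round it. This general plan comes from~\cite{nv,huang}, and the sets we round in are simple instances of the discrete convex sets of~\cite{dkm}. A couple's possible choices need not form such a set, so the fractional demand has to be built specially. Our reduction follows the idea of paths with forbidden pairs~\cite{gmo}.

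Section~\ref{s2} sets up the model, and Section~\ref{s3} shows how the two stability notions differ. Sections~\ref{s4} and~\ref{s5} deal with a common preference, and Section~\ref{s6} with non-identical preferences. Section~\ref{s7} concludes. The theorems are proved in the Appendix.

\section{The framework}\label{s2}

There is a finite set $H$ of hospitals and a finite set $D=F\cup M\cup S$ of doctors. The doctors in $S$ are single. The others form a set $C$ of couples $c=\{f,m\}$ with $f\in F$ and $m\in M$. An \emph{agent} is a single doctor or a couple. Hospital $h$ has $\kappa_h\ge2$ seats, and $\sum_h\kappa_h=|D|$.

A \emph{matching} $\mu$ gives each doctor at most one seat and each seat to at most one doctor. We write $\mu(d)$ for the hospital of $d$, $\mu(h)$ for the set of doctors at $h$, and $\mu(c)=(\mu(f),\mu(m))$.

\subsection{Preferences}

Each doctor $d$ has a strict preference $\succ_d$ over $H$ and prefers any hospital to being unmatched. Each couple $c$ has a strict preference $\succ_c$ over $H^2$, where $(x,y)$ places $f$ at $x$ and $m$ at $y$. It prefers every such pair to every outcome with an unmatched member. Unless we say otherwise, $\succ_c$ is \emph{unrestricted}: it may be any linear order on $H^2$.

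The preference $\succ_c$ is \emph{responsive} if moving one member to a hospital that this member prefers always benefits the couple. It satisfies \emph{responsiveness violated for togetherness} (RVT) if it arises from a responsive preference as follows: pairs of distinct hospitals keep their relative order, and each pair $(h,h)$ stays above every pair that it was above. It is \emph{responsive for $F$} (RF) if $(h,h)\succ_c(h',h)$ implies $h\succ_f h'$.

Each hospital ranks the doctors strictly and has a responsive preference over feasible sets of doctors. In particular, it gains by filling a vacant seat or by replacing a doctor with a higher-ranked one. The hospitals satisfy \emph{common preference over couple members} (CPC) if each of them ranks $f$ above $m$ for every couple $\{f,m\}$. They satisfy \emph{common preference over individual doctors} (CPI) if, in addition, they all rank $D$ in the same way. These terms are from~\cite{kr}. All our markets satisfy CPC.

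\subsection{Stability}

A hospital $h$ is \emph{interested} in a set of doctors at $\mu$ if, by adding them and possibly releasing others, it can obtain a feasible set that it prefers to $\mu(h)$. The following notion is that of~\cite{kr}.

\begin{definition}
A single doctor $s$ blocks $\mu$ with $h$ if $h\succ_s\mu(s)$ and $h$ is interested in $s$. A couple $c=\{f,m\}$ blocks $\mu$ with $(x,y)$ if $(x,y)\succ_c\mu(c)$ and either
\begin{enumerate}
\item[(i)] $x\ne y$, and each hospital receiving a new member is interested in that member, or
\item[(ii)] $x=y$, and this hospital is interested in $\{f,m\}$.
\end{enumerate}
A matching is \emph{stable} if no agent blocks it.
\end{definition}

We state the notion of McDermid and Manlove~\cite{mm} in terms of seats. A doctor $d$ \emph{can claim} a seat of $h$ if it is vacant, held by $d$, or held by a doctor whom $h$ ranks below $d$. A couple can claim $(x,y)$ if $f$ can claim a seat of $x$ and $m$ can claim a different seat of $y$.

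\begin{definition}
A matching is \emph{MM-stable} if no agent can claim a hospital, or a pair of hospitals, that it prefers to its own.
\end{definition}

\begin{remark}\label{r1}
By responsiveness of hospitals, an agent that can claim a preferred allocation blocks with it. The converse can fail only for a couple and a pair $(z,z)$ such that neither member is at $z$. Thus stable matchings are MM-stable. In an MM-stable matching everyone is matched, since there are as many vacant seats as unmatched doctors.
\end{remark}

\subsection{Extensions}

Fix $H$, $C$ and a collection $P^0_C$ of preferences of the couples and their members. A \emph{CPI extension} of $P^0_C$ is any market obtained by choosing capacities, single doctors with their preferences, and hospitals' preferences that satisfy CPI. We say that $P^0_C$ \emph{guarantees stability under CPI} if every CPI extension has a stable matching. We use the same terms for CPC and for MM-stability.

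\begin{remark}\label{r2}
Counterexamples need enough single doctors, as do those of~\cite{kr}, and this is why we let capacities vary. Each of our counterexamples can be built for any given capacities with $\kappa_h\ge 2|C|+2$ for all $h$ (see Lemma~\ref{embed}). So the theorems remain true if such capacities are fixed in advance. The existence statements hold for all capacities.
\end{remark}

\subsection{Choices of a couple}

Under CPC, a hospital that is open to $m$ is also open to $f$. For $\emptyset\ne B\subseteq A\subseteq H$, let $\Ch_c(A,B)$ be the best pair in $A\times B$ according to $\succ_c$. For $y\in A$, define $t^c_A(y)$ by
\[
\Ch_c(A,\{y\})=(t^c_A(y),\,y).
\]
This is the best place for $f$ within $A$ when $m$ works at $y$. Every choice $\Ch_c(A,B)$ has the form $(t^c_A(y),y)$. We omit $c$ when no confusion can arise.

\section{Non-existence of stable matchings under the RF property}\label{s3}

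The following example shows that RF does not guarantee stability, even for a responsive couple. It is essentially the two-hospital variant of Example~1 of~\cite{krs}.

\begin{example}\label{ex}
There are two hospitals with two seats each and one couple. Table~\ref{tab} gives the preferences. In addition, $h_2$ prefers $\{f,m\}$ to $\{s_1,s_2\}$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
Hospitals & $s_1,s_2$ & $f$ & $m$ & $c$\\
\hline
$f$ & $h_2$ & $h_1$ & $h_2$ & $(h_1,h_2)$\\
$s_1$ & $h_1$ & $h_2$ & $h_1$ & $(h_2,h_2)$\\
$s_2$ & & & & $(h_1,h_1)$\\
$m$ & & & & $(h_2,h_1)$\\
\hline
\end{tabular}
\caption{Preferences in Example~\ref{ex}.}\label{tab}
\end{table}

If $m$ is at $h_2$, a single doctor blocks with $h_2$. If $\mu(c)=(h_2,h_1)$, the couple blocks with $(h_1,h_1)$. If $\mu(c)=(h_1,h_1)$, it blocks with $(h_2,h_2)$. So there is no stable matching, although the last matching is MM-stable.
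\end{example}

Hence Theorems~1(i) and~4(i) of~\cite{kr} do not hold with the blocking notion stated there. A hospital may accept a couple as a package although it would not accept $m$ alone. The next property excludes the couples who would take advantage of this. For responsive couples it corresponds to the first half of extreme altruism in~\cite{krs}.

\begin{definition}
A couple $c$ satisfies \emph{no joint move} (NJM) if, for all $x,y,z\in H$ with $z\notin\{x,y\}$,
\[
t_{\{x,y,z\}}(y)=x\quad\Longrightarrow\quad(x,y)\succ_c(z,z).
\]
\end{definition}

\section{Existence of stable matchings under weak togetherness}\label{s4}

In this section we keep a single consequence of RVT: working together is never a reason for $f$ to turn down a hospital that she prefers.

\begin{definition}
A couple satisfies \emph{weak togetherness} (WT) if $h\succ_f h'$ implies $(h,h)\succ_c(h',h)$.
\end{definition}

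One might expect that the couple must then follow the preference of $f$ wherever $m$ works. Less is needed. The couple must follow it only toward hospitals that $f$ prefers to that of her partner.

\begin{definition}
A couple is \emph{upper responsive for $F$} (URF) if, for all $x,x',y\in H$,
\[
x\succ_f x'\ \text{ and }\ x\succ_f y\quad\Longrightarrow\quad(x,y)\succ_c(x',y).
\]
\end{definition}

\begin{theorem}\label{t1}
Suppose every couple satisfies WT.
\begin{enumerate}
\item[(i)] $P^0_C$ guarantees MM-stability under CPI if and only if every couple satisfies URF.
\item[(ii)] $P^0_C$ guarantees stability under CPI if and only if every couple satisfies URF and NJM.
\end{enumerate}
\end{theorem}

See Appendix~\ref{p1} for the proof.

The case $x'=y$ of URF is RF. The other cases compare two pairs of distinct hospitals, so they hold automatically under RVT. Thus, for RVT couples, part~(i) is the main theorem of~\cite{kr} read for MM-stability, and part~(ii) is its corrected form for stability.

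The theorem also applies to geographic preferences. Suppose each couple's strict preference is represented by
\[
u_f(x)+u_m(y)-\delta_c(x,y),
\]
where $u_f$ represents $\succ_f$ and $\delta_c$ is a pseudometric on $H$. Regions are the case in which $\delta_c$ is zero within a region and constant across regions.

\begin{cor}
Such preferences guarantee MM-stability under CPI if and only if $|u_f(x)-u_f(x')|>\delta_c(x,x')$ for every couple and all distinct $x,x'\in H$.
\end{cor}

\begin{proof}
WT holds because $\delta_c\ge0$ and $\delta_c(h,h)=0$. URF requires $u_f(x)-u_f(x')>\delta_c(x,y)-\delta_c(x',y)$ whenever $f$ prefers $x$ to $x'$ and to $y$. The case $y=x'$ is the stated condition. It implies the other cases by the triangle inequality.
\end{proof}

\section{Existence of stable matchings with unrestricted couples}\label{s5}

We now drop WT, so that partners may also wish to avoid each other. Two pairs $(x,y)$ and $(x',y')$ \emph{overlap} if $\{x,y\}\cap\{x',y'\}\ne\emptyset$. The common hospital need not employ the same member in both pairs. The first property below says that a change in the options of $m$ never makes the couple leave both of its hospitals.

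\begin{definition}
A couple satisfies \emph{overlap for $M$} (OM) if $\Ch(A,B)$ and $\Ch(A,B')$ overlap for all $A\subseteq H$ and all nonempty $B,B'\subseteq A$.
\end{definition}

OM is necessary for every couple, but two couples that satisfy it may still interfere. Suppose $f$ would work at $o$, but retreats to $x$ if $m$ works at $o$. Suppose another couple moves from $(x,y)$ to $(o,o)$ when it loses its seat at $x$. Then the retreat of $f$ pushes $m$ out of $o$ and so removes its own cause. The general pattern is as follows.

\begin{definition}
A couple $c$ \emph{clashes} with another couple $c'$ if there are sets $\emptyset\ne B\subseteq A\subseteq A'\subseteq K\subseteq H$ such that
\begin{enumerate}
\item[(i)] the pair $(x,y)=\Ch_{c'}(A',B)$ does not overlap $\Ch_{c'}(A,B)$, and
\item[(ii)] the hospital $o=t^c_K(y)$ belongs to $B$, and $t^c_K(o)\notin A$.
\end{enumerate}
\end{definition}

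Deleting the hospitals that appear in none of these choices changes nothing. It is therefore enough to check sets $K$ with at most six elements.

\begin{theorem}\label{t2}
Let $c$ be a couple with an unrestricted preference, and suppose all other couples satisfy WT.
\begin{enumerate}
\item[(i)] $P^0_C$ guarantees MM-stability under CPI if and only if $c$ satisfies OM, all other couples satisfy URF, and $c$ clashes with none of them.
\item[(ii)] $P^0_C$ guarantees stability under CPI if and only if, in addition, every couple satisfies NJM.
\end{enumerate}
\end{theorem}

See Appendix~\ref{p2} for the proof. In particular, if there is just one couple, OM is the exact condition for MM-stability.

Theorem~\ref{t1} examines one couple at a time, and Theorem~\ref{t2} examines two. Our next result shows that no bounded number is enough in general. It also shows that no condition checkable in polynomial time is both necessary and sufficient, unless $\mathrm{P}=\mathrm{NP}$.

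\begin{theorem}\label{t3}
Let the couples' preferences be unrestricted.
\begin{enumerate}
\item[(i)] Given $H$ and $P^0_C$, it is coNP-hard to decide whether $P^0_C$ guarantees stability under CPI. The same holds for MM-stability.
\item[(ii)] For every $k\ge3$ there is a collection of $k$ couples, over $k+1$ hospitals, that does not guarantee MM-stability under CPI, although each of its proper subcollections guarantees stability under CPI.
\end{enumerate}
\end{theorem}

See Appendix~\ref{p3} for the proof.

\section{Markets in which hospitals' preferences differ}\label{s6}

We now require only CPC. The guarantee becomes more demanding, and it turns out to be a property of each couple separately, even for unrestricted preferences. We need the counterpart of OM for the options of $f$.

\begin{definition}
A couple satisfies \emph{overlap for $F$} (OF) if $\Ch(A,B)$ and $\Ch(A',B)$ overlap whenever $\emptyset\ne B\subseteq A\subseteq A'\subseteq H$.
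\end{definition}

\begin{theorem}\label{t4}
Let the couples' preferences be unrestricted.
\begin{enumerate}
\item[(i)] $P^0_C$ guarantees MM-stability under CPC if and only if every couple satisfies OM and OF.
\item[(ii)] $P^0_C$ guarantees stability under CPC if and only if every couple satisfies OM, OF and NJM.
\end{enumerate}
\end{theorem}

See Appendix~\ref{p4} for the proof. A violation of any of the three properties involves at most four hospitals, so they can be checked in polynomial time.

Under RVT and RF, OM holds, and OF can fail only through a move from $(x,h')$ to $(h,h)$. Such a move occurs exactly when $x\succ_f h\succ_f h'$, $h'\succ_m h$ and $(h,h)\succ_c(h,h')$. Excluding this is the strong RF property in Theorem~4 of~\cite{kr}, so part~(i) contains that theorem for MM-stability.

Theorem~\ref{t4} also covers the mirror image of RVT. Say that a couple \emph{seeks separation} if its preference arises from a responsive one as follows: pairs of distinct hospitals keep their relative order, and each pair $(h,h)$ stays below every pair that it was below.

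\begin{cor}
Couples that seek separation guarantee MM-stability under CPC. If they rank all pairs $(h,h)$ at the bottom of $H^2$, they guarantee stability under CPC.
\end{cor}

\begin{proof}
Let $x$ be the favorite of $f$ in $A$, and $y$ the favorite of $m$ in $B$. If $x\ne y$, then $\Ch(A,B)=(x,y)$. If $x=y$, every pair $(u,v)\in A\times B$ that avoids $x$ is worse than $(x,v)$. So $\Ch(A,B)$ always uses both $x$ and $y$, which gives OM and OF. In the premise of NJM we have $(x,y)\succ_c(z,y)$ with $z\ne y$. If the pairs $(h,h)$ are at the bottom, then also $(z,y)\succ_c(z,z)$, and NJM follows.
\end{proof}

\section{Conclusion}\label{s7}

We have asked which couples guarantee a stable matching in a balanced market where everyone is acceptable. Under a common preference of hospitals, we found exact conditions when at most one couple violates weak togetherness, and we showed that the unrestricted problem is coNP-hard. When hospitals agree only on the order of partners, we found an exact condition for all preferences.

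Two questions remain. We do not know whether the problem in Theorem~\ref{t3} belongs to coNP. Also, our proof of Theorem~\ref{t4} uses a fixed point, and we do not know whether the matching it provides can be found in polynomial time.

\section{Appendix: Proofs}

We write $e_h\in\mathbb R^H$ for the unit vector of $h$, and $\xi(U)=\sum_{h\in U}\xi_h$ for $\xi\in\mathbb R^H$ and $U\subseteq H$.

\subsection{Preliminary lemmas}

Let $O_d(\mu)$ be the set of hospitals at which $d$ can claim a seat. By CPC, $O_m(\mu)\subseteq O_f(\mu)$. Call $\mu$ \emph{supported} if everyone is matched, each single doctor $s$ has his favorite hospital in $O_s(\mu)$, and each couple has $\Ch(O_f(\mu),O_m(\mu))$.

\begin{lemma}\label{supp}
A supported matching is MM-stable. It is stable if every couple satisfies NJM.
\end{lemma}

\begin{proof}
The first statement is immediate. By Remark~\ref{r1}, any block is by a couple at some $(x,y)$ with a pair $(z,z)$, where $z\notin\{x,y\}$. Hospital $z$ is full and interested in $\{f,m\}$, so it employs a doctor whom it ranks below $f$. Hence $\{x,y,z\}\subseteq O_f(\mu)$, which gives $t_{\{x,y,z\}}(y)=x$. Then NJM gives $(x,y)\succ_c(z,z)$, a contradiction.
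\end{proof}

Our counterexamples are described as \emph{small markets}. A small market has some of the couples, some single doctors, and a vector $r$ of nonnegative numbers of seats whose sum is the number of its doctors. For a single doctor we list only the top of the preference, and repetitions in such a list are to be deleted.

\begin{lemma}\label{embed}
A small market satisfying CPI (or CPC) can be completed to a CPI (or CPC) extension of $P^0_C$ in which every MM-stable matching restricts to an MM-stable matching of the small market.
\end{lemma}

\begin{proof}
Let $k$ couples be missing, and take any capacities $\kappa_h\ge\max\{2,r_h+2k\}$. All hospitals rank the missing couples on top, in the same order and with partners adjacent. New single doctors come next, in a common order, and the doctors of the small market come last. Choose the new single doctors so that the first choices of all added agents together use exactly $\kappa_h-r_h$ seats of each $h$.

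Consider an MM-stable matching and an added couple. At most $2k-2$ doctors rank above $f$. So each hospital has two seats that $f$ can claim, and $m$ can claim at least one of them. The couple can thus claim every pair, and it has its first choice. Going down the ranking, each new single doctor can claim his first choice, and so has it. The small market is left with the seats $r$, and any claim within it is also a claim in the extension.
\end{proof}

In each small market below, $r_h+2k\le2|C|+2$ for all $h$. This justifies Remark~\ref{r2}.

\begin{lemma}\label{nec}
If some couple violates OM, then $P^0_C$ does not guarantee MM-stability under CPI. If some couple violates NJM, then $P^0_C$ does not guarantee stability under CPI.
\end{lemma}

\begin{proof}
Suppose $(x,y)=\Ch(A,B)$ and $(x',y')=\Ch(A,B')$ do not overlap. Take the seats $e_x+e_y+e_{x'}+e_{y'}$ and the ranking $f,s,s',m$. The preference of $s$ begins $x,y$, and that of $s'$ begins $x',y'$. Consider an MM-stable matching. If $f$ is in $\{x,y\}$, then $s$ holds the other seat there, $s'$ is at $x'$, and $m$ is at $y'$. The couple can claim $(x',y')$, and prefers it because $t_A(y')=x'$. If $f$ is in $\{x',y'\}$, then $s$ is at $x$, $s'$ holds the other seat in $\{x',y'\}$, and $m$ is at $y$. The couple can claim $(x,y)$ and prefers it. So no MM-stable matching exists.

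Now suppose $z\notin\{x,y\}$, $t_{\{x,y,z\}}(y)=x$ and $(z,z)\succ_c(x,y)$. Take the seats $2e_z+e_x+2e_y$ and the ranking $f,s_1,s_2,s_3,m$. The preference of each $s_i$ begins $z,x,y$. In the extension, let hospitals value sets additively, with value $2^{-j}$ for the doctor of rank $j$. Consider an MM-stable matching. If $m$ were at $z$, some $s_i$ would claim his seat. If $m$ were at $x\ne y$, some $s_i$ would be at $y$ and would claim it too. So $m$ is at $y$. The couple can then claim $(x,y)$, so $\mu(c)=(x,y)$. Thus $z$ employs two of the $s_i$, and it prefers $\{f,m\}$ to them. The couple blocks with $(z,z)$, so no stable matching exists.
\end{proof}

Call $o\in A$ a \emph{center} of $A$ for a couple if $t_A(y)=o$ for all $y\in A\setminus\{o\}$. Every choice $\Ch(A,B)$ then uses $o$, and $o$ is a center of each subset of $A$ that contains it. Call $A$ \emph{cyclic} if $|A|=3$ and $t_A$ is a cyclic permutation of $A$.

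\begin{lemma}\label{center}
Under OM, every nonempty $A\subseteq H$ has a center or is cyclic. If $A$ is cyclic and $\emptyset\ne B\subsetneq A$, then some $o\in B$ satisfies $t_A(y)=o$ for all $y\in B\setminus\{o\}$.
\end{lemma}

\begin{proof}
The sets $\{y,t_A(y)\}$, $y\in A$, have at most two elements, intersect pairwise, and cover $A$. So either they have a common element, which is a center, or they are the three sides of a triangle. In the latter case $|A|=3$ and each side arises from exactly one $y$, so $A$ is cyclic. Of any two elements of a cyclic set, one is the image of the other, which gives the second statement.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}}\label{p1}

\textbf{Necessity.} By Lemma~\ref{nec}, it is enough to show that WT and OM imply URF. Let $x\succ_f x'$ and $x\succ_f y$, and put $A=\{x,x',y\}$. By WT, $t_A(x)=x$. By OM, $(t_A(y),y)$ overlaps $(x,x)$. Since $y\ne x$, we get $t_A(y)=x$, and so $(x,y)\succ_c(x',y)$.

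\medskip
\noindent\textbf{Sufficiency.} WT and URF together say that
\begin{equation}\label{const}
t_A(y)\text{ is the favorite of $f$ in $A$, for all }y\in A\subseteq H.
\end{equation}
We use the \emph{serial algorithm} of~\cite{kr}. Doctors are placed one at a time in the common order, and a hospital is \emph{open} while it has a vacant seat. A doctor in $S\cup F$ takes his or her favorite open hospital. A doctor in $M$ takes the open hospital that is best for the couple, given his partner's place.

All seats are filled in the end, so $O_d(\mu)$ is the set of hospitals open at the turn of $d$. For $(x,y)\in O_f(\mu)\times O_m(\mu)$, the choice of $m$ and \eqref{const} give
\[
\mu(c)\succeq_c(\mu(f),y)\succeq_c(x,y).
\]
Thus $\mu$ is supported, and Lemma~\ref{supp} gives both parts. \qed

\subsection{Proof of Theorem~\ref{t2}}\label{p2}

\textbf{Necessity.} Lemma~\ref{nec} and the preceding proof give every condition except the absence of clashes. So let $c=\{f,m\}$ clash with a couple $c'=\{f',m'\}$ that satisfies \eqref{const}. In the notation of the definition, put $(x',y')=\Ch_{c'}(A,B)$ and $a=t^c_K(o)$. Then $a,x\notin A$ and $y\notin\{x',y',o\}$. We may assume that $B=\{y,y',o\}$.

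Take the seats $e_a+e_x+e_{x'}+e_{y'}+e_y+4e_o$ and the ranking
\[
f,\ s_0,\ f',\ s_1,\ s_2,\ m',\ s_3,\ s_4,\ m.
\]
The preference of $s_0$ begins $a,x,o$. Those of $s_1,s_2$ begin $x,x',o$ if $x'\notin B$, and $x,o$ otherwise. Those of $s_3,s_4$ begin $y',o$. Suppose $\mu$ is MM-stable.

We first locate $m$ and $m'$. If one of them were at $a\ne x$, then $s_0$ would claim the seat. If one were at $x$, then $s_1$ or $s_2$ would claim it. If one were at $x'\notin B$, then $s_1$ and $s_2$ would both have to be at $x$. This forces $a=x$, and then $s_0$ would claim one of their seats. Hence $m$ and $m'$ are in $B$. Moreover, $m$ is not at $y'\ne o$, since $s_3$ or $s_4$ would claim his seat. So $m$ is at $y$ or $o$. As $f$ can claim every seat, $\mu(c)$ is $(o,y)$ or $(a,o)$.

\begin{itemize}
\item Suppose $\mu(c)=(o,y)$. Then $s_0$ is at $a$, so $\mu(c')\in A'\times B$ and $f'$ can claim a seat of $x$. Also, $m'$ can claim the only seat of $y$, which $m$ holds. Thus $c'$ can claim $(x,y)$ and prefers it.

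\item Suppose $\mu(c)=(a,o)$. Then $s_0$ holds the other seat in $\{a,x\}$, so $\mu(c')\in A\times B$. Since $m$ is at $o$, no single doctor is at a hospital that he likes less than $o$. Hence a member of $c'$ holds $y$, and $c'$ prefers $(x',y')$ to $\mu(c')$. Doctor $f'$ can claim every seat of $x'$. If $y'=o$, then $m'$ can claim the seat of $m$, and $c'$ can claim $(x',y')$. If $y'\ne o$, then $s_0,s_1,s_2$ are not at $y'$. So $c'$ can claim $(x',y')$ unless $y'$ has just one seat and $f'$ holds it. In that event $\mu(c')=(y',y)$ and $x'\ne y'$. Then $c'$ can claim $(x',y)$, and prefers it by \eqref{const}.
\end{itemize}
Both cases contradict MM-stability.

\medskip
\noindent\textbf{Sufficiency.} Run the serial algorithm until the turn of $f$. Let $K$ be the set of open hospitals, and put $t=t^c_K$. For $h\in K$, \emph{run $h$} places $f$ at $h$ and continues the algorithm until the turn of $m$. Let $B(h)$ be the set of hospitals then open. Run $h$ \emph{succeeds} if $\Ch_c(K,B(h))$ places $f$ at $h$. In that case we give $c$ this pair and finish the algorithm. As in Appendix~\ref{p1}, the result is supported. By Lemma~\ref{supp}, it is enough to find a successful run.

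\begin{claim}\label{mono}
Let $o\in K$ and $a=t(o)\ne o$, and suppose $t(h)=o$ for all $h\in K\setminus\{o,a\}$. If $o\in B(o)$, then $o\in B(a)\subseteq B(o)$.
\end{claim}

\begin{proof}
We show by induction that, at each turn after $f$ and up to $m$, hospital $o$ is open in run $a$, and every hospital open in run $a$ is open in run $o$. Hospital $o$ is open throughout run $o$, and both runs have placed equally many doctors. So it is enough to show that each $h\ne o$ has received at least as many doctors in run $a$ as in run $o$.

This is clear if $h$ is full in run $a$, so let $h$ still be open there. By the induction hypothesis, a doctor in $S\cup F$ who took $h$ in run $o$ also took it in run $a$. The same holds for a doctor in $M$ whose partner has the same place in both runs. It remains to consider a couple $c'=\{f',m'\}$ placed at $(x,h)$ in run $o$ and at $(x',y')$ in run $a$, with $x\ne x'$. Here $x\ne h$, and we must show that $h\in\{x',y'\}$.

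Let $A$ and $B$ be the open sets at the turns of $f'$ and $m'$ in run $a$. Let $A'$ be the open set at the turn of $f'$ in run $o$. Then $\{h,o\}\subseteq B\subseteq A\subseteq A'\subseteq K$ and $x\notin A$. By \eqref{const} and the induction hypothesis,
\[
\Ch_{c'}(A',B)=(x,h),\qquad \Ch_{c'}(A,B)=(x',y').
\]
As long as $a$ is open in run $a$, the two runs have the same open sets and make the same choices. Since $x\ne x'$, it follows that $a\notin A$. Hence $h\ne a$, so $t(h)=o\in B$ and $t(o)\notin A$. If $h\notin\{x',y'\}$, then $c$ clashes with $c'$, a contradiction.
\end{proof}

Suppose $K$ has a center $o$ for $c$. If run $o$ fails, then $\Ch_c(K,B(o))=(a,o)$ with $a=t(o)\ne o$. By Claim~\ref{mono}, run $a$ succeeds.

Otherwise $K$ is cyclic. Let $B^*$ be the open set at the turn of $m$ when $f$ is skipped. Placing $f$ at some $h\in B^*$ changes no choice made before $m$, so $B^*\setminus\{h\}\subseteq B(h)\subseteq B^*$. If $B^*=K$, write $\Ch_c(K,K)=(h,y)$. Then $h\ne y$, and run $h$ succeeds. If $B^*\ne K$, Lemma~\ref{center} gives $o\in B^*$ with $t(y)=o$ for all $y\in B^*\setminus\{o\}$. If run $o$ fails, then again $\Ch_c(K,B(o))=(t(o),o)$. The hypothesis on $t$ in Claim~\ref{mono} holds for every element of a cyclic set, so run $t(o)$ succeeds. \qed

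\subsection{A fixed-point lemma}\label{fp}

This subsection prepares the proofs of Theorems~\ref{t3} and~\ref{t4}. Fix a market satisfying CPC in which every couple satisfies OM. Let $N=|D|$, and let $\rho_h(d)\in\{1,\dots,N\}$ be the rank of $d$ at $h$, with $1$ the best. The set of \emph{cutoff vectors} is
\[
\Gamma=\{\tau\in[1,N]^H:\ \max_h\tau_h=N\}.
\]
A \emph{cell} is a product $Q=\prod_h[\tau^-_h,\tau^+_h]\subseteq\Gamma$ with integer endpoints and $\tau^+_h-\tau^-_h\in\{0,1\}$. Faces of cells are cells, and each $\tau\in\Gamma$ lies in the relative interior of exactly one cell.

Given a cell, put $O^\pm_d=\{h:\rho_h(d)\le\tau_h^\pm\}$. These sets are nonempty because some $\tau^-_h$ equals $N$. The hospitals in $O^+_d\setminus O^-_d$ are \emph{marginal} for $d$. A hospital is marginal for at most one doctor. For a couple, write $A^\pm=O^\pm_f$ and $B^\pm=O^\pm_m$. CPC gives
\[
B^-\subseteq B^+\subseteq A^-\subseteq A^+ .
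\]
Below, $A$ and $A'$ range over the sets between $A^-$ and $A^+$, and $B$ over those between $B^-$ and $B^+$.

For a couple $c$, let $Z_c(Q)$ be the set of vectors $e_x+e_y$ with $(x,y)=\Ch_c(A,B)$ for some such $A,B$. For a single doctor $s$, let $Z_s(Q)$ be the set of vectors $e_h$ such that $h$ is his favorite in some set between $O^-_s$ and $O^+_s$. These sets can only shrink on passing to a face of $Q$.

A couple is \emph{regular} on $Q$ if $\Ch(A,B)$ and $\Ch(A',B)$ overlap for all such $A\subseteq A'$ and $B$. Single doctors are always regular. An agent that is regular on $Q$ is regular on its faces, and a couple satisfying OF is regular on every cell.

Take disjoint sets $T_1,\dots,T_k\subseteq H$, called \emph{parts}, with bounds $b_j\in\{1,2\}$. Consider all nonnegative integer vectors $\xi$ that vanish outside the parts, satisfy $\xi(T_j)\le b_j$ for all $j$, and have coordinate sum $2$ (for a couple) or $1$ (for a single doctor). A nonempty set of this form is called \emph{simple}. Bounds are $1$ unless we say otherwise.

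Every nonempty set of unit vectors is simple. So is a \emph{triangle} $\{e_u+e_v,\,e_v+e_w,\,e_u+e_w\}$. So is a \emph{star} $\{e_o+e_u:u\in U\}$ at $o$: take the parts $U\setminus\{o\}$ and $\{o\}$, the latter with bound $2$ if $o\in U$. Simple sets $E$ have the exchange property
\begin{equation}\label{exch}
e_a+e_o\in E\text{ and }e_x+e_y\in E\quad\Longrightarrow\quad e_a+e_x\in E\text{ or }e_a+e_y\in E.
\end{equation}
Indeed, $e_a+e_x\notin E$ only if $a$ and $x$ lie in one part with bound $1$, and then $y$ lies outside that part.

Let $L_i(Q)$ be the union of the convex hulls of all simple subsets of $Z_i(Q)$. A set is \emph{star-shaped} if it has a point that is joined to each of its points by a segment within the set.

\begin{lemma}\label{star}
If agent $i$ is regular on $Q$, then $L_i(Q)$ is star-shaped.
\end{lemma}

\begin{proof}
Write $Z=Z_i(Q)$. If $Z$ is simple, then $L_i(Q)=\conv Z$ and we are done. So let $i$ be a couple.

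Starting from $A^+$, repeatedly delete a center of the current set, as long as it has a center outside $A^-$. Let $X$ be the set of deleted hospitals, and $A^\circ=A^+\setminus X$. By Lemma~\ref{center}, $A^\circ$ has a center in $A^-$ or is cyclic. Let $Z_0\subseteq Z$ consist of the vectors of the choices $\Ch(A,B)$ with $A\subseteq A^\circ$.

The set $Z_0$ is a star or a triangle. If $A^\circ$ has a center in $A^-$, all these choices use it. If $A^\circ$ is cyclic and $A^-\ne A^\circ$, they all use the hospital obtained by applying the second part of Lemma~\ref{center} to $A^-$. If $A^\circ$ is cyclic and $A^-=A^\circ$, then $Z_0$ consists of one, two or three sides of a triangle. We are thus done if $X=\emptyset$, so assume otherwise.

If $A$ meets $X$, its earliest deleted element $x$ is a center of $A$ and is not in $B$. Hence $\Ch(A,B)=(x,y_x(B))$, where $y_x(B)$ is the best place for $m$ in $B$ given that $f$ is at $x$. If $x$ was deleted before $x'$, regularity for $A^-\cup\{x'\}\subseteq A^-\cup\{x,x'\}$ gives $y_x(B)=y_{x'}(B)$. Call this hospital $y(B)$, and let $Y$ be the set of its values. Then
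\[
Z=Z_0\cup\{e_x+e_y:x\in X,\ y\in Y\}.
\]
If $A\subseteq A^\circ$ and $x\in X$, regularity for $A\subseteq A\cup\{x\}$ shows that $\Ch(A,B)$ uses $y(B)$. So each vector of $Z_0$ uses a hospital of $Y$, and each hospital of $Y$ is used by a vector of $Z_0$. No hospital of $X$ lies in $Y$ or is used in $Z_0$. There are three cases.

\smallskip\noindent
\textbf{Case 1.} $Z_0$ is a triangle on a set $T$. Then $Y\subseteq T$ and $|Y|\ge2$. The set $Z$ is simple, with parts $X\cup(T\setminus Y)$ and the singletons of $Y$.

\smallskip\noindent
\textbf{Case 2.} $Z_0$ is a star at some $o\notin Y$. Then $Z_0=\{e_o+e_y:y\in Y\}$. The set $Z$ is simple, with parts $X\cup\{o\}$ and $Y$.

\smallskip\noindent
\textbf{Case 3.} $Z_0$ is a star at some $o\in Y$. Let $E_1$ be the star of all vectors in $Z$ that use $o$. Let $E_2$ consist of the vectors in $Z$ that vanish outside $X\cup Y$. Since $e_o+e_y\in Z_0$ for all $y\in Y\setminus\{o\}$, the set $E_2$ is simple. Its parts are $X$, $Y\setminus\{o\}$ and $\{o\}$, the last with bound $2$ if $2e_o\in Z$.

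A vector of $Z\setminus E_2$ has the form $e_a+e_o$ with $a\notin X\cup Y$, and it is the only vector of $Z$ that uses $a$. By \eqref{exch}, a simple subset of $Z$ containing it lies in $E_1$. Therefore $L_i(Q)=\conv E_1\cup\conv E_2$. Both convex sets contain $e_x+e_o$ for $x\in X$, so their union is star-shaped.
\end{proof}

\begin{lemma}\label{fix}
There are a cell $Q$, a point $\tau$ in its relative interior, and vectors $g_i$, one for each agent, such that $\sum_i g_i=\kappa$ and:
\begin{enumerate}
\item[(i)] if $i$ is regular on $Q$, then $g_i\in\conv E_i$ for some simple set $E_i\subseteq Z_i(Q)$;
\item[(ii)] otherwise, $g_i$ is a convex combination of all the vectors in $Z_i(Q)$ with positive weights.
\end{enumerate}
If every agent is regular on this cell, the market has a supported matching.
\end{lemma}

\begin{proof}
\textbf{Step 1: demand.} We define a continuous map $g_i:\Gamma\to\mathbb R^H$ cell by cell, in order of increasing dimension. At a vertex, $Z_i$ has one element, which we take as the value. Suppose $g_i$ is defined on the boundary of $Q$. If $i$ is regular on $Q$, send the midpoint of $Q$ to a point about which $L_i(Q)$ is star-shaped. Otherwise, send it to the average of $Z_i(Q)$. Extend $g_i$ linearly along the segments from the midpoint to the boundary.

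By induction, $g_i(Q)\subseteq\conv Z_i(Q)$ for every cell, and $g_i(Q)\subseteq L_i(Q)$ if $i$ is regular on $Q$. So $g_i(\tau)$ satisfies (i) or (ii) for every $\tau$ in the relative interior of $Q$.

\smallskip\noindent
\textbf{Step 2: market clearing.} For $\tau\in[1,N]^H$, let $\bar\tau\in\Gamma$ be obtained by adding $N-\max_h\tau_h$ to each coordinate. Put $\zeta(\tau)=\sum_i g_i(\bar\tau)-\kappa$. Its coordinates sum to zero. By Brouwer's theorem, there is $\tau\in[1,N]^H$ with
\[
\tau_h=\min\{N,\max\{1,\tau_h-\zeta_h(\tau)\}\}\quad\text{for all }h.
\]
Suppose $\zeta(\tau)\ne0$, and take $h,h'$ with $\zeta_h(\tau)>0>\zeta_{h'}(\tau)$. Then $\tau_{h'}=N$, so $\bar\tau=\tau$, and $\tau_h=1$. In the cell whose relative interior contains $\tau$, hospital $h$ belongs to $O^+_d$ for only one doctor $d$. Hence $\sum_i g_i(\tau)_h\le1\le\kappa_h$, a contradiction. So $\zeta(\tau)=0$, and $\bar\tau$ is the required point.

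\smallskip\noindent
\textbf{Step 3: rounding.} Suppose every agent is regular on $Q$. Build a network with an arc from the source to each agent, whose capacity is the number of its members. Join agent $i$ to a node for each part of $E_i$, with the bound as capacity. Join that node to each hospital in the part, without a capacity limit, and join each hospital $h$ to the sink with capacity $\kappa_h$. The vectors $g_i$ define a flow of value $N$. By the integrality theorem for maximum flows, there is an integer flow of value $N$. It gives vectors $\xi_i\in E_i$ with $\sum_i\xi_i=\kappa$.

Each $\xi_i$ represents a choice of agent $i$ from some sets $O_d$, with $O^-_d\subseteq O_d\subseteq O^+_d$. These choices form a matching $\mu$ that fills all seats. If $h$ employs a doctor $d'$ whom it ranks below $d$, then $\rho_h(d)\le\rho_h(d')-1\le\tau^-_h$, so $h\in O_d$. Thus $\mu(d)\in O_d(\mu)\subseteq O_d$ for every $d$, and $\mu$ is supported.
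\end{proof}

\subsection{Proof of Theorem~\ref{t3}}\label{p3}

\paragraph{Relays.} Let $W\subseteq H$, let $o,v\in W$ be distinct, and let $G\subseteq W\setminus\{o\}$. Let $\succ_f$ list $H\setminus W$, then $o$, then the rest of $W$. Let $\succ_m$ list $o$, then $G$, then the remaining hospitals. Order $H^2$ lexicographically, first by $\succ_f$ and then by $\succ_m$. Finally, move the pairs $(o,g)$ with $g\in G$, in their present order and followed by $(v,o)$, to the positions just above $(o,o)$. A couple with this preference is a \emph{relay} $R(o,v,G,W)$.

Let $x$ be the favorite of $f$ in $A$, and $y$ that of $m$ in $B$. The relay chooses $(x,y)$ unless $x=y=o$, that is, unless $A\subseteq W$ and $o\in B$. In that case it chooses the first available pair in the list
\[
(o,g)\ \text{ for }g\in G,\qquad (v,o),\qquad (o,o).
\]
Its choice always uses $x$ and $y$, so a relay satisfies OM and OF.

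It also satisfies NJM. View the lexicographic order as a sequence of rows, one for each hospital of $f$. The only pair that has changed its row is $(v,o)$, which has moved up to the row of $o$. So if $z\notin\{x,y\}$ and $(x,y)\succ_c(z,y)$, then $(x,y)$ lies in a row above that of $z$, and $(x,y)\succ_c(z,z)$.

\paragraph{The collection.} Let $n\ge0$. Take disjoint nonempty sets $V_1,\dots,V_n$, called \emph{layers}, with a symmetric relation of \emph{compatibility} between their elements. Add layers $V_0=\{v_0\}$ and $V_{n+1}=\{v_{n+1}\}$, whose elements are compatible with everything. A \emph{transversal} is a sequence $v_0,\dots,v_{n+1}$ of pairwise compatible elements $v_l\in V_l$.

The hospitals are the elements of the layers and two more, $p$ and $q$. For $v\in V_l$, let $W_v$ consist of $v$, $p$, $q$, and the elements of the layers $V_{l'}$ with $l'>l$ that are compatible with $v$. There are the following couples.
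\begin{itemize}
\item For $v\in V_l$ with $l\le n$, the couple $c_v$ is the relay $R(p,v,V_{l+1}\cap W_v,W_v)$.
\item For $v=v_{n+1}$, the couple $c_v$ is the relay $R(q,v,\{p,v\},W_v)$.
\item The couple $c^*=\{f^*,m^*\}$ compares pairs first by the place of $f^*$, who ranks $v_0$ first and $q$ second. Given her place, it ranks the places of $m^*$ in one fixed order, except for the last two. These are $p,q$ if $f^*$ is at $v_0$, and $q,p$ otherwise.
\end{itemize}
Being lexicographic, $c^*$ satisfies OM and NJM. Call a subcollection \emph{complete} if it contains $c^*$ and the couples $c_{v_0},\dots,c_{v_{n+1}}$ of some transversal.

\begin{claim}\label{yes}
A complete subcollection does not guarantee MM-stability under CPI.
\end{claim}

\begin{proof}
Write $c_l=\{f_l,m_l\}$ for $c_{v_l}$. Take the small market with one seat at each $v_l$, $n+3$ seats at $p$, two seats at $q$, and the ranking
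\[
f_0,\ f^*,\ f_1,\ m_0,\ f_2,\ m_1,\ \dots,\ f_{n+1},\ m_n,\ s,\ m^*,\ m_{n+1}.
\]
The single doctor $s$ ranks $p$ first. Suppose $\mu$ is MM-stable.

Whenever $f^*$ can claim a seat, $m^*$ can claim a different one, namely his own or that of $m_{n+1}$. So $f^*$ has her favorite hospital in $O_{f^*}(\mu)$. She is at $v_0$ unless $f_0$ holds it, in which case she is at $q$.

We show by induction on $l=0,\dots,n$ that
\[
\mu(c_l)\in\{(p,v_{l+1}),(v_l,p)\},\qquad\text{and } v_{l+1}\text{ is held by }f_{l+1}\text{ or }m_l.
\]
By what is already known at step $l$, doctor $f_l$ can claim $v_l$ and holds none of $v_0,\dots,v_{l-1}$. Her place is therefore in $W_{v_l}$. The doctors above $m_l$ are $f^*$, $f_l$, $f_{l+1}$ and the members of $c_0,\dots,c_{l-1}$. At most $l+2<n+3$ of them are at $p$. So $c_l$ can claim $(v_l,p)$, and the definition of a relay gives the first assertion. Among the doctors above $m_l$, only $f_{l+1}$ can now be at $v_{l+1}$. If a doctor below $m_l$ were there, then $c_l$ would be at $(v_l,p)$ and could claim the better pair $(p,v_{l+1})$. This gives the second assertion.

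It follows that $f_l$ holds $v_l$ either for all $l=0,\dots,n+1$ or for none.
\begin{itemize}
\item In the first case $f^*$ is at $q$, and $s,m^*,m_{n+1}$ share two seats of $p$ and one of $q$. If $m_{n+1}$ is at $q$, then $c^*$ is at $(q,p)$ and can claim $(q,q)$. Otherwise $c_{n+1}$ is at $(v_{n+1},p)$ and can claim $(q,p)$.
\item In the second case $f^*$ is at $v_0$ and $m_n$ is at $v_{n+1}$. The doctors $f_{n+1},s,m^*,m_{n+1}$ share two seats of $p$ and two of $q$. If $m_{n+1}$ is at $p$, then $s$ or $m^*$ is at $q$ and can claim his seat. Otherwise $c_{n+1}$ is at $(p,q)$ or $(q,q)$ and can claim $(v_{n+1},q)$.
\end{itemize}
Each of these claims benefits the agent that makes it, a contradiction.
\end{proof}

\begin{claim}\label{no}
If some CPI extension of a subcollection has no supported matching, then the subcollection is complete.
\end{claim}

\begin{proof}
Take $Q$, $\tau$, $g_i$ and $E_i$ from Lemma~\ref{fix}. Relays are regular, so $c^*$ must be present and not regular on $Q$. Two choices of $c^*$ from $(A,B)$ and $(A',B)$ place $m^*$ differently only if $B=\{p,q\}$ and $v_0\in A'\setminus A$. Hence
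\begin{equation}\label{irr}
v_0\text{ is marginal for }f^*,\qquad O^-_{m^*}\subseteq\{p,q\}\subseteq O^+_{m^*}\subseteq O^-_{f^*}.
\end{equation}
In every choice of $c^*$ on $Q$, therefore, $f^*$ is at $v_0$ or $q$, and $m^*$ is at $p$, at $q$, or at a hospital marginal for him. Both $(v_0,p)$ and $(q,q)$ occur.

Write $\rho$ for the common rank. Then $O^-_d=\{h:\tau_h\ge\rho(d)\}$, and a hospital $h$ marginal for $d$ has $\tau_h<\rho(d)$. In particular, $\tau_{v_0}<\tau_p$.

\smallskip\noindent
\textbf{Step 1: a directed graph on $H$.} We draw arcs for each agent other than $c^*$. An arc $h\to h'$ is \emph{rising} if $\tau_h<\tau_{h'}$.

For a single doctor $s$, let $h^-$ be his favorite in $O^-_s$. Each of his other possible choices is marginal for him, and we join it to $h^-$ by an arc. These arcs are rising. For a relay $i=R(o,v,G,W)$ with members $f,m$, there are three cases.

(a) Suppose $A^-\not\subseteq W$ or $o\notin B^+$. On $Q$, the members choose independently, according to $\succ_f$ and $\succ_m$. We draw arcs as for two single doctors.

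(b) Suppose $A^-\subseteq W$ and $o\in B^-$. Each choice has the vector $e_o+e_u$, where $u$ is the first available entry of the following list: the hospitals outside $W$ (if in $A$), those of $G$ (if in $B$), then $v$ (if in $A$), and then $o$. Let $u^-\in A^-$ be the entry chosen from $(A^-,B^-)$. Every other possible $u$ is marginal for $f$ or $m$, and we draw the arc $u\to u^-$. If this arc is not rising, then $u$ is marginal for $m$ and $u^-\notin B^-$. Hence
\begin{equation}\label{back}
u\in G,\qquad u^-=v,\qquad \tau_u<\tau_o,\qquad \{h:\tau_h\ge\tau_v\}\subseteq A^-\subseteq W.
\end{equation}

(c) Suppose $A^-\subseteq W$ and $o$ is marginal for $m$. Let $w$ be the favorite of $m$ in $B^-$. Apart from $v$ in the pair $(v,o)$, each hospital used in a choice is $w$ or is marginal for $f$ or $m$. We draw a rising arc to $w$ from each hospital marginal for $f$ or $m$.

Call the relay \emph{exceptional} if, in case (c), $e_v+e_o\in E_i$ and $v$ is neither $w$ nor marginal for $f$ or $m$. Then $(v,o)$ is chosen from some $(A,B)$, so $B^-\cap G=\emptyset$. This is impossible for $c_{v_{n+1}}$, where $G=W\setminus\{o\}$. Hence $o=p$, and at most one relay is exceptional. Since $v\in A^-$, the pair $(p,p)$ is never chosen. No vector of $E_i$ other than $e_v+e_p$ uses $v$, so by \eqref{exch} every vector of $E_i$ has $p$-coordinate $1$. As $p$ is marginal for $m$, \eqref{irr} shows that $m$ ranks below $m^*$ and that $B^-=\{q\}$. Thus $w=q$ and $\tau_q=N$, and $q$ is marginal for nobody. For an exceptional relay, we replace the arc $p\to q$ by the arc $q\to v$.

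\smallskip\noindent
\textbf{Step 2: there is a path from $p$ to $v_0$.} Each hospital has at most one outgoing arc, and the hospitals marginal for $f^*$ or $m^*$ have none. Let $U$ consist of $v_0$ and the hospitals with a directed path to $v_0$. No arc has exactly one end in $U$. By the construction of the arcs, $\xi(U)$ is therefore constant on $E_i$ for each $i\ne c^*$. Since $\sum_i g_i=\kappa$, the number $g_{c^*}(U)$ is an integer.

Suppose $p\notin U$. No hospital marginal for $m^*$ is in $U$. So $\xi(U)$ takes exactly two values on $Z_{c^*}(Q)$: they are $0$ and $1$ if $q\notin U$, and $1$ and $2$ if $q\in U$. By Lemma~\ref{fix}(ii), $g_{c^*}(U)$ is then not an integer. Hence $p\in U$. In particular, $p$ has an outgoing arc, so no relay is exceptional. Every arc that is not rising thus satisfies \eqref{back}.

\smallskip\noindent
\textbf{Step 3: the path gives a transversal.} Put $u_0=p$. Let $u_j$ be the first hospital after $u_{j-1}$ on the path whose cutoff is smaller than $\tau_{u_{j-1}}$, and let $u_k$ be the last hospital so defined. We have $k\ge1$ because $\tau_{v_0}<\tau_p$.

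For $j\ge1$, the path enters $u_j$ from a hospital $h_j$ with $\tau_{h_j}\ge\tau_{u_{j-1}}>\tau_{u_j}$. By \eqref{back}, this arc belongs to the relay $c_{u_j}$, which is therefore present, and
\begin{equation}\label{nest}
\{h:\tau_h\ge\tau_{u_j}\}\subseteq W_{u_j}.
\end{equation}
Since $\tau_{h_1}\ge\tau_p$, the relay $c_{u_1}$ cannot have $o=p$. So $u_1=v_{n+1}$.

Let $j\ge2$ and $u_j\in V_l$. By \eqref{nest}, the hospitals $u_1,\dots,u_{j-1}$ are compatible with $u_j$ and lie in layers of index greater than $l$. Also, $h_j\in V_{l+1}$ by \eqref{back}, and $h_j\in W_{u_{j-1}}$ by \eqref{nest}. So the layer of $u_{j-1}$ has index at most $l+1$, and hence exactly $l+1$.

Finally, $\tau_{v_0}\ge\tau_{u_k}$ gives $v_0\in W_{u_k}$, so $u_k=v_0$. Thus $u_k,\dots,u_1$ is a transversal, and all of its relays are present.
\end{proof}

By Claims~\ref{yes} and~\ref{no} and Lemma~\ref{supp}, a complete subcollection guarantees neither notion of stability, and every other subcollection guarantees both.

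For part~(i), take a 3-CNF formula with $n$ clauses. Let $V_l$ be the set of occurrences of literals in clause $l$, and call two occurrences compatible unless they are negations of each other. A transversal exists if and only if the formula is satisfiable. So the collection, which can be written down in polynomial time, guarantees either notion if and only if the formula is unsatisfiable.

For part~(ii), take $n=k-3$, with singleton layers and all elements compatible. There are $k$ couples and $k+1$ hospitals, and only the whole collection is complete. \qed

\subsection{Proof of Theorem~\ref{t4}}\label{p4}

\textbf{Sufficiency.} If every couple satisfies OM and OF, every agent is regular on every cell. Lemma~\ref{fix} gives a supported matching, and Lemma~\ref{supp} gives both parts.

\medskip
\noindent\textbf{Necessity.} CPI implies CPC, so Lemma~\ref{nec} deals with OM and NJM. Suppose a couple violates OF: the pairs $(x,y)=\Ch(A',B)$ and $(x',y')=\Ch(A,B)$ do not overlap, where $B\subseteq A\subseteq A'$. Then $x\notin A$, so $x,y,x',y'$ are distinct except that $x'$ may equal $y'$.

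Take the seats $e_x+e_y+e_{x'}+2e_{y'}$ and three single doctors. The preference of $s_1$ begins $y,x$, and those of $s_2,s_3$ begin $x,x'$. The hospitals' rankings are:
\[
\begin{array}{ll}
x: & s_1,\ f,\ s_2,\ s_3,\ m,\\
x'\text{, if }x'\ne y': & f,\ s_1,\ s_2,\ s_3,\ m,\\
\text{all others}: & f,\ m,\ s_1,\ s_2,\ s_3.
\end{array}
\]
They satisfy CPC. Suppose $\mu$ is MM-stable. If $m$ were at $x$, or at $x'\ne y'$, then $s_2$ or $s_3$ would claim his seat. So $m$ is at $y$ or $y'$, and $\mu(c)\in A'\times B$.
\begin{itemize}
\item Suppose $s_1$ is at $x$. Then $\mu(c)\in A\times B$. Doctor $m$ can claim a seat of $y'$ that $f$ does not hold, and $f$ can claim a different seat at $x'$. Hence $\mu(c)=(x',y')$. Then $s_2$ or $s_3$ holds $y$, and $s_1$ prefers this seat and can claim it.
\item Suppose $s_1$ is not at $x$. He can claim $x$, so he is at $y$. Then $\mu(c)\ne(x,y)$, while $f$ can claim $x$ and $m$ can claim $y$. The couple prefers this pair.
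\end{itemize}
Both cases contradict MM-stability. By Lemma~\ref{embed}, some CPC extension has no MM-stable matching, and hence no stable matching. \qed

\end{document}
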